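# Minimax Regret with Few Policy Updates in Linear Contextual Bandits: A Short Proof by Random Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to get minimax regret from a linear contextual bandit policy that is rarely updated? Anonymous (2026) proved that, with $d$-dimensional features, at most $K$ actions and oblivious contexts, regret $\mathcal O(\sqrt{qdT\log(1+T/d)})$ is attainable in $L_2$, where $q=2+\min\{d,\log K\}$. Their learner needs no horizon and makes $\mathcal O(d\log(1+T/d)\log(2+\log q)/\log q)$ updates on every path. We give a short, elementary proof of these guarantees through a simpler algorithm. Each round is assigned to an elimination layer by an independent random label, and uncertainty is measured by a few greedy steps, each of which doubles a determinant. The proof uses no Gaussian analysis, self-normalized bound, threshold optimization or doubling of the horizon. A separate refinement removes the factor $\log(2+\log q)$ and matches the known lower bound on updates.

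## 1 Introduction

A learner that receives rewards in batches has to act on out-of-date estimates. Anonymous (2026) showed that in linear contextual bandits this costs only a constant factor in regret, even when the number of batches is nearly as small as possible. Their algorithm, `GATE`, places each observation in a layer by comparing randomized confidence radii with thresholds. The thresholds are optimized jointly for a given horizon. Stale designs are controlled through Gaussian width, and the first layer and the unknown horizon each require their own analysis.

We ask two questions:

1. *Can observations be assigned to layers without thresholds, and hence without a horizon?*
2. *Can stale designs be controlled by linear algebra alone?*

**Our contributions.** Both answers are yes. We call the resulting algorithm `RALE` (Random-Assignment Layered Elimination).

- **A short proof of the full guarantee.** Section 5 establishes every conclusion of Theorem 1 of Anonymous (2026) for `RALE`, under the same assumptions and feedback protocol. It uses none of that paper's lemmas.
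- **Independent labels in place of thresholds.** The layer of each round is drawn from a fixed distribution. Independence of a layer's noise is then almost immediate, and no parameter depends on $T$.
- **A deterministic lemma for stale designs.** One greedy list of actions both bounds the prediction error and says what to explore (Lemma 1).
- **Optimal update count.** Appendix A, which the main proof does not use, closes the iterated-logarithmic gap left open by Anonymous (2026).

## 2 Related Work

**The closest result.** We know of no earlier proof of Theorem 1 other than that of Anonymous (2026). We keep several of its ideas:

- Staleness should enter additively with action-set complexity, so that a determinant may grow by a power of $q$ between updates.
- Each layer should refresh only at its own request.
- Log-determinant thresholds should grow geometrically across layers. The count in Section 5.4 is essentially theirs.
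- A pooled estimate may safely rank the final survivors.

Table 1 lists what changes.

*Table 1: Ingredients of the two proofs.*

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Choosing a layer | Gaussian test against a threshold | Independent label |
| Stale designs and prediction error | Gaussian information inequality, convex-order comparison, Gaussian concentration | Greedy list, scalar moments |
| First layer | Separate certificates, self-normalization | No special case |
| Parameters | Joint optimization for each horizon | One fixed sequence |
| Unknown horizon | Doubling, with epochs grouped by depth | No extra argument |

**Layered elimination.** Splitting data into layers to preserve independence is due to Auer (2002) and Chu et al. (2011). Li et al. (2024) vary the confidence level and charge estimation failures in expectation, reaching the minimax rate up to iterated logarithms. Wang (2026) uses phase-dependent confidence to remove logarithms for a fixed action set. Drawing a layer at random, with rare layers eliminating on behalf of frequent ones, is an idea of Lykouris et al. (2018), who used it against corruptions in multi-armed bandits. Obliviousness of the contexts cannot be dropped (Jin, 2026).

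**Batching and greedy designs.** Determinant-triggered updates come from Abbasi-Yadkori et al. (2011), and Ruan et al. (2021) combine them with layers. Our label probabilities resemble the doubly exponential grids of batched bandits (Perchet et al., 2016). Greedy selection of the most uncertain point is classical (Wynn, 1970). Desautels et al. (2012) update variances with observations not yet received in order to form batches.

## 3 Preliminaries and Main Results

### 3.1 Model and feedback protocol

In round $t$ the learner sees a nonempty list $\mathcal A_t$ of at most $K$ vectors in $\mathbb R^d$. It plays $x_t\in\mathcal A_t$, which generates the reward $r_t=x_t^\top\theta_\star+\eta_t$. Its regret is
$$R_T=\sum_{t\le T}\Delta_t,\qquad \Delta_t=\max_{x\in\mathcal A_t}(x-x_t)^\top\theta_\star .$$

**Assumption 1.** The lists $\mathcal A_t$ and the parameter $\theta_\star$ are deterministic. All features and $\theta_\star$ have Euclidean norm at most one. The noises are centered, independent of one another and of the learner's randomness, and satisfy $\mathbb Ee^{v\eta_t}\le e^{v^2/2}$ for all real $v$.

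**Definition 1 (Fixed within-batch policy).** Time is divided into batches. Throughout a batch, one randomized rule, chosen before the batch begins, maps the current list and fresh randomness to an action. Between rounds, a monitor decides whether the batch ends. It may use past lists, actions, random draws and revealed rewards. When a batch ends, its rewards are revealed and a new rule is deployed. We write $S_T$ for the number of these updates in $T$ rounds, not counting initialization or terminal feedback.

Logarithms are natural unless a base is shown, $\|x\|_V^2=x^\top Vx$, and ties go to the smallest index. Throughout,
$$q=2+\min\{d,\log K\},\qquad D=d\log(1+T/d).$$
For $K\ge2$ we have $2+\log2\le q\le4\min\{d,\log K\}$.

### 3.2 Upper bounds and their optimality

**Theorem 1 (Regret and policy updates).** *Let $d\ge1$ and $K\ge2$. There is an algorithm that takes only $(d,K)$, obeys Definition 1, and never restarts or discards an observation, such that under Assumption 1, for every $T\ge1$,*
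$$\mathbb ER_T\le\|R_T\|_{L_2}=\mathcal O\Big(\sqrt{dT\log(1+T/d)\min\{d,\log K\}}\Big),\tag{1}$$
$$S_T=\mathcal O\left(d\log(1+T/d)\,\frac{\log(2+\log q)}{\log q}\right).\tag{2}$$
*The constants are universal. Bound (2) holds on every path for all $T$ at once, and hence under data-dependent termination.*

Anonymous (2026) states these guarantees for `GATE`. We obtain them with `RALE`, which covers both the known-horizon and the horizon-free case. The change of algorithm is part of the simplification, and we make no claim about `GATE` itself or about empirical performance.

**Theorem 2 (Optimal number of updates).** *A variant of `RALE` satisfies Theorem 1 with (2) improved to $S_T=\mathcal O(d\log(1+T/d)/\log q)$.*

For comparison, fix $\delta,C>0$, and let $d\ge4$ and
$$T\ge\max\{d^{2+\delta},\,16C^2d^2\min\{d,\log K\}\log(1+T/d)\}.$$
Theorem 2 of Anonymous (2026) shows that a learner whose worst-case expected regret is at most $C$ times the rate in (1) needs $\Omega_{\delta,C}(d\log T/\log q)$ expected feedback queries in the worst case. In this range our Theorem 2 is therefore tight up to a constant.

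## 4 Algorithm: RALE

### 4.1 Design principles

There is one layer for each $j\ge1$. Actions are filtered from high layers, which hold little data, down to layer 1. With probability $p_j$, a round explores the set that reaches layer $j$, and the observation joins that layer. Thus a layer's rewards never influence its own design.

The errors of layer $j$ scale as $p_j^{-1/2}$. They are paid for mainly in rounds with label $j-1$, so the total cost is governed by $\sum_jp_{j-1}/\sqrt{p_j}$. This series can converge, with room to spare, even when $p_j$ decays doubly exponentially. We spend the spare room on wider radii and rarer updates in the high layers.

### 4.2 Algorithm description

**Parameters.** Let $\gamma=8/7$ and $\beta_j=2^{\gamma^j-1}$ for $j\ge0$. Set
$$p_j=\beta_j^{-8},\qquad k_j=\big\lceil\log_2(\beta_j\sqrt q)\big\rceil\quad(j\ge1),\qquad p_0=1-\sum_{j\ge1}p_j .$$
Bernoulli's inequality gives $\beta_j\ge2^{j/7}$. Hence
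$$p_0>\tfrac18,\qquad \sum_{j\ge1}\beta_j^{-1}<10,\qquad p_{j-1}\le\beta_{j-1}^{-8}=2\beta_j^{-7}\quad(j\ge1).\tag{3}$$

**The greedy list.** Given a nonempty finite set $A$, a matrix $\bar V\succ0$ and an integer $k\ge1$, the routine $\mathrm{Greedy}(A,\bar V,k)$ starts from $W_0=\bar V$. For $i=1,\dots,k$ it sets
$$y_i=\arg\max_{x\in A}\|x\|_{W_{i-1}^{-1}},\qquad u_i=\|y_i\|_{W_{i-1}^{-1}},\qquad W_i=W_{i-1}+\frac{y_iy_i^\top}{u_i^2}.$$
It returns the *list* $y_1,\dots,y_k$, the *width* $w=u_k$, and the *error scale*
$$\sigma=16\,(\sqrt q\,w+k\,u_1).\tag{4}$$
If all vectors in $A$ are zero, all outputs are zero, and Lemmas 1 and 2 below hold trivially.

**Algorithm 1 (`RALE`).** Each layer $j\ge1$ has a current design $V_j$ and a snapshot $(\bar V_j,\widehat\theta_j)$. Initially $V_j=\bar V_j=I$ and $\widehat\theta_j=0$. In round $t$:

1. **Monitor.** If $\det V_j\ge2^{k_j/2}\det\bar V_j$ for some $j$, end the batch and receive all pending rewards. *Refresh* exactly the layers that satisfy this inequality:
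$$\bar V_j\leftarrow V_j,\qquad \widehat\theta_j\leftarrow V_j^{-1}\sum_{s<t:\,J_s=j}x_sr_s .$$
2. **Eliminate.** Observe $\mathcal A_t$. Let $L$ be the highest layer refreshed so far, or $0$ if there is none. Put $A_j=\mathcal A_t$ for $j\ge L$. For $j=L,\dots,1$, let $\sigma_j$ be the error scale of $\mathrm{Greedy}(A_j,\bar V_j,k_j)$ and put
$$A_{j-1}=\Big\{x\in A_j:\ \max_{y\in A_j}(y-x)^\top\widehat\theta_j\le2\beta_j\sigma_j\Big\}.\tag{5}$$
3. **Play.** Draw an independent label $J_t$ with $\mathbb P(J_t=j)=p_j$.
   - If $J_t=j\ge1$, play a uniformly random entry $x_t$ of the list of $\mathrm{Greedy}(A_j,\bar V_j,k_j)$. The monitor adds $x_tx_t^\top$ to $V_j$.
   - If $J_t=0$, play the best member of $A_0$ under the ridge estimate from all rewards revealed so far. Any member of $A_0$ would do for the analysis.

At any time only finitely many layers have left their initial state. The action rule reads only snapshots and revealed data, so Definition 1 holds. The horizon is never used, and no data are dropped.

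## 5 Regret and Policy Update Analysis

We use two standard facts. First, if $n\le T$, $\|z_i\|_2\le1$ and $M_i=I+\sum_{s<i}z_sz_s^\top$, then
$$\sum_{i\le n}\|z_i\|_{M_i^{-1}}^2\le2\log\det M_{n+1}\le2D.\tag{6}$$
This follows from $\det M_{i+1}=(1+\|z_i\|^2_{M_i^{-1}})\det M_i$, the bound $a\le2\log(1+a)$ on $[0,1]$, and AM–GM for the eigenvalues.

Second, if $\mathbb Ee^{vZ}\le e^{v^2s^2/2}$ for all $v$, then
$$\|Z\|_{L_r}\le s\sqrt r\qquad(r\ge2).\tag{7}$$
To see this, scale to $s=1$ and take expectations in $|Z|^r\le(\sqrt r/e)^r(e^{\sqrt rZ}+e^{-\sqrt rZ})$.

### 5.1 A greedy list controls a stale design

Each greedy step satisfies $\det W_i=2\det W_{i-1}$ and $W_{i-1}\preceq W_i\preceq2W_{i-1}$. Therefore
$$u_1\ge\dots\ge u_k=w,\qquad ku_1\le k2^{(k-1)/2}w\le2^kw.\tag{8}$$

**Lemma 1 (Greedy list).** *The output of $\mathrm{Greedy}(A,\bar V,k)$ has two properties.*

*(a) If $V\succeq\bar V$ and $\det V\le2^{k/2}\det\bar V$, then $\frac1k\sum_i\|y_i\|^2_{V^{-1}}\ge w^2/3$.*

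*(b) Every $x\in A$ can be written as $x=x'+\sum_ic_iy_i$ with $\|x'\|_{\bar V^{-1}}\le w$ and all $|c_i|\le1$.*

*Proof.* Write $W=W_k=\bar V+B$, where $B=\sum_iy_iy_i^\top/u_i^2$.

(a) We have $u_i\ge w$, $V+B\succeq W$ and $\det W=2^k\det\bar V$. Applying $a\ge\log(1+a)$ to the eigenvalues of $V^{-1}B$ gives
$$\frac1{w^2}\sum_i\|y_i\|_{V^{-1}}^2\ge\operatorname{tr}(V^{-1}B)\ge\log\frac{\det(V+B)}{\det V}\ge\log\frac{\det W}{\det V}\ge\frac k2\log2\ge\frac k3 .$$

(b) Expanding $x=(\bar V+B)W^{-1}x$ gives the decomposition with
$$x'=\bar VW^{-1}x,\qquad c_i=y_i^\top W^{-1}x/u_i^2 .$$
Every member of $A$ has $W^{-1}$-norm at most $w$, because $W\succeq W_{k-1}$. Cauchy–Schwarz then gives $|c_i|\le w^2/u_i^2\le1$. Since $\bar V\preceq W$,
$$\|x'\|^2_{\bar V^{-1}}=x^\top W^{-1}\bar VW^{-1}x\le x^\top W^{-1}x\le w^2.\qquad\square$$

Part (a) says that the list stays informative until the next refresh. Part (b) confines the cost of staleness to $k$ fixed vectors, so the maximum over all actions is paid only at scale $w$.

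**Lemma 2 (Prediction error).** *Let $A$ and $z_1,\dots,z_n$ be deterministic, with $|A|\le K$. Let*
$$\bar V=I+\sum_sz_sz_s^\top,\qquad \widehat\theta=\bar V^{-1}\sum_sz_s(z_s^\top\theta_\star+\eta_s),$$
*with $\theta_\star$ and the noises as in Assumption 1. Then $E=\max_{x\in A}|x^\top(\widehat\theta-\theta_\star)|$ satisfies $\|E\|_{L_{14}}\le\sigma$, where $\sigma$ is the error scale of $\mathrm{Greedy}(A,\bar V,k)$.*

*Proof.* Put $\zeta=\widehat\theta-\theta_\star=\bar V^{-1}(\sum_sz_s\eta_s-\theta_\star)$ and fix a vector $v$. The noise term in $v^\top\zeta$ has variance proxy $\sum_s(v^\top\bar V^{-1}z_s)^2\le\|v\|^2_{\bar V^{-1}}$. The bias is at most $\|v\|_{\bar V^{-1}}$ in absolute value. By (7),
$$\|v^\top\zeta\|_{L_r}\le2\sqrt r\,\|v\|_{\bar V^{-1}}\qquad(r\ge2).\tag{9}$$

Lemma 1(b) gives $E\le E'+\sum_i|y_i^\top\zeta|$, where $E'=\max_{x\in A}|x'^\top\zeta|$. Since $\|y_i\|_{\bar V^{-1}}\le u_1$, the sum has $L_{14}$ norm at most $2\sqrt{14}\,ku_1$.

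We bound $E'$ in two ways. Taking $r=14+\log K$ and bounding a maximum of $r$th powers by their sum gives
$$\|E'\|_{L_{14}}\le\|E'\|_{L_r}\le2K^{1/r}\sqrt r\,w\le6\sqrt{14+\log K}\,w.$$
Also $E'^2\le w^2\|\bar V^{1/2}\zeta\|_2^2$. By (9), each of the $d$ coordinates of $\bar V^{1/2}\zeta$ has $L_{14}$ norm at most $2\sqrt{14}$. The triangle inequality in $L_7$ therefore gives $\|E'\|_{L_{14}}\le2\sqrt{14d}\,w$. The smaller of the two bounds is at most $16\sqrt q\,w$. $\square$

### 5.2 Independent labels give fixed designs and small widths

A subscript $t$ denotes the value used in round $t$, after the monitor has acted and before the action is played. We define $w_{j,t}$ and $\sigma_{j,t}$ by $\mathrm{Greedy}(A_{j,t},\bar V_{j,t},k_j)$ for *all* $j\ge1$. Relation (5) then holds for all $j\ge1$, because a layer with $\widehat\theta_j=0$ removes nothing. Set
$$E_{j,t}=\max_{x\in A_{j,t}}|x^\top(\widehat\theta_{j,t}-\theta_\star)|,\qquad \xi_{j,t}=E_{j,t}\mathbf 1\{E_{j,t}>\beta_j\sigma_{j,t}\}.$$

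The *seed* of round $t$ consists of $J_t$ and an independent uniform variable used to pick a list entry. Let $\mathcal F_t$ be generated by the seeds and noises of the first $t$ rounds. Since $\mathcal A_t$ is deterministic, every quantity with subscript $(j,t)$ is $\mathcal F_{t-1}$-measurable. For a random sequence $Z=(Z_t)$, define the norm
$$\|Z\|_{[T]}=\Big(\sum_{t\le T}\mathbb EZ_t^2\Big)^{1/2}.$$

**Lemma 3 (Errors beyond the radius).** *For every $j\ge1$, $\|\xi_j\|_{[T]}\le\beta_j^{-6}\|\sigma_j\|_{[T]}$.*

*Proof.* Let $\mathcal G_j$ be generated by all seeds and by the noises of rounds with label greater than $j$. Seeds are independent of noises. So, given $\mathcal G_j$, the noises of rounds with label $j$ are independent and have their original laws.

We claim that $\mathcal G_j$ determines every action played with label at least $j$. Suppose this holds before round $t$. Then it determines the designs of the layers $i\ge j$ up to round $t$. It also determines their refresh times, since each layer refreshes according to its own design alone. For $i>j$ it determines the rewards as well, and hence $\widehat\theta_{i,t}$. By (5) it determines $A_{i,t}$ for all $i\ge j$, and therefore $x_t$ if $J_t\ge j$. This proves the claim.

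In particular, $\mathcal G_j$ determines $A_{j,t}$, $\sigma_{j,t}$, and the rounds and features in layer $j$'s snapshot. Lemma 2 thus applies conditionally, and
$$\mathbb E[\xi_{j,t}^2\mid\mathcal G_j]\le\frac{\mathbb E[E_{j,t}^{14}\mid\mathcal G_j]}{(\beta_j\sigma_{j,t})^{12}}\le\beta_j^{-12}\sigma_{j,t}^2 .$$
If $\sigma_{j,t}=0$, then $E_{j,t}=0$ and the outer inequality is trivial. Take expectations and sum over $t$. $\square$

**Lemma 4 (Widths).** *For every $j\ge1$, $\|w_j\|_{[T]}\le\beta_j^4\sqrt{6D}$.*

*Proof.* The monitor guarantees $\det V_{j,t}\le2^{k_j/2}\det\bar V_{j,t}$. The seed of round $t$ is independent of $\mathcal F_{t-1}$, so Lemma 1(a) gives
$$\mathbb E\Big[\mathbf 1\{J_t=j\}\|x_t\|^2_{V_{j,t}^{-1}}\,\Big|\,\mathcal F_{t-1}\Big]\ge p_jw_{j,t}^2/3 .$$
Take expectations and sum over $t\le T$. By (6) the left side sums to at most $2D$, and $p_j=\beta_j^{-8}$. $\square$

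By (4), (8) and $2^{k_j}\le2\beta_j\sqrt q$, we have $\sigma_{j,t}\le48\beta_j\sqrt q\,w_{j,t}$. Hence
$$\|\sigma_j\|_{[T]}\le120\,\beta_j^5\sqrt{qD}.\tag{10}$$

### 5.3 One convergent series bounds the regret

*Proof of (1).* Fix a round and omit its index. Let $\mu_j=\max_{x\in A_j}x^\top\theta_\star$, which is the optimal mean reward for all large $j$.

If $E_j\le\beta_j\sigma_j$, a best action of $A_j$ survives (5). Otherwise the action with the highest estimate survives, and its mean is at least $\mu_j-2E_j$. In both cases
$$\mu_j-\mu_{j-1}\le2\xi_j .$$
Moreover, every $x\in A_{j-1}$ satisfies
$$\mu_j-x^\top\theta_\star\le2\beta_j\sigma_j+2E_j\le4\beta_j\sigma_j+2\xi_j .$$
Telescoping over the layers above $j$ shows that every action in $A_{j-1}$ has regret at most $4\beta_j\sigma_j+2\sum_{i\ge j}\xi_i$.

A round with label $j-1$ plays in $A_{j-1}$. Averaging over the label gives
$$\bar\Delta_t:=\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\le\sum_{j\ge1}\big(4p_{j-1}\beta_j\sigma_{j,t}+2\xi_{j,t}\big).\tag{11}$$
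The triangle inequality, (3), Lemma 3 and (10) now yield
$$\|\bar\Delta\|_{[T]}\le10\sum_{j\ge1}\beta_j^{-6}\|\sigma_j\|_{[T]}\le1200\sqrt{qD}\sum_{j\ge1}\beta_j^{-1}\le12000\sqrt{qD}.\tag{12}$$

Since $\Delta_t\in[0,2]$, the martingale differences $\Delta_t-\bar\Delta_t$ have variance at most one. Their orthogonality and Cauchy–Schwarz give
$$\|R_T\|_{L_2}\le\sqrt T+\sqrt T\,\|\bar\Delta\|_{[T]}\le12001\sqrt{qDT},$$
where the last step uses $qD\ge2\log2>1$. This is (1). $\square$

### 5.4 Determinant growth bounds the updates

*Proof of (2).* Each refresh of layer $j$ raises $\log\det\bar V_j$ by at least $(k_j/2)\log2\ge k_j/3$. By (6), this quantity stays in $[0,D]$ through round $T$. Every update refreshes some layer, so on every path and for every $T$,
$$S_T\le3D\sum_{j\ge1}\frac1{k_j}.\tag{13}$$
Since $q\ge2$,
$$k_j\ge\gamma^j-1+\tfrac12\log_2q\ge\tfrac12\max\{\gamma^j,\log q\}.$$
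At most $8\log(2+\log q)$ indices $j\ge1$ satisfy $\gamma^j\le\log q$, because $\log\gamma>1/8$. Each contributes at most $2/\log q$ to the sum in (13). The remaining terms are dominated by a geometric series with sum at most $16/\log q$. As $\log(2+\log q)>1$,
$$S_T\le96\,D\,\frac{\log(2+\log q)}{\log q}.$$
This completes the proof of Theorem 1. $\square$

## A Removing the Iterated Logarithm

This appendix proves Theorem 2. The extra factor in (2) comes from the lowest layers, where $k_j$ is of order $\log q$. The only obstacle to a larger $k_j$ is the estimate $ku_1\le2^kw$ in (8). We control $u_1$ directly instead, using a few exploration rounds that these layers share.

### A.1 The modified algorithm

Put $Q=q^{1/4}$, and let $m\ge0$ be the largest integer with $\beta_m^8\le Q$. Then $m\le\log q$ and $\gamma^{m+1}\ge(\log q)/32$. Hence
$$\sum_{j>m}\frac1{k_j}\le16\gamma^{-(m+1)}\le\frac{512}{\log q}.\tag{14}$$
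If $m=0$, then (13) already proves Theorem 2. Assume $m\ge1$, so that $Q>2$, and make three changes.

1. **Longer lists.** For $1\le j\le m$, replace $k_j$ by $k=\lceil\log^2q\rceil$.
2. **Shared rounds.** Keep additional designs $P_1,\dots,P_m$ with snapshots $\bar P_1,\dots,\bar P_m$, all initially $I$. Move probability $p_*=1/(8Q)$ from label $0$ to a new label $*$, which is possible by (3). With this label, play the $x_t\in A_m$ that maximizes $\max_{j\le m}\|x\|_{\bar P_j^{-1}}$. The monitor gives the observation to the layer $j\in\{1,\dots,m\}$ that maximizes $\|x_t\|_{P_j^{-1}}$. It adds $x_tx_t^\top$ to both $P_j$ and $V_j$, and the reward enters $\widehat\theta_j$ at subsequent refreshes.
3. **Joint refreshes.** The monitor also ends the batch whenever $P_j\not\preceq Q\bar P_j$ for some $j$. It then sets $\bar P_i\leftarrow P_i$ and refreshes layer $i$, for every $1\le i\le m$.

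The action rule still reads only snapshots and revealed data, so Definition 1 holds. No horizon is used and no data are dropped. Whenever an action is chosen,
$$P_j\preceq Q\bar P_j,\qquad \bar P_j\preceq\bar V_j\qquad(1\le j\le m).\tag{15}$$
For a shared round put $a_t=\max_{j\le m}\|x_t\|^2_{P_{j,t}^{-1}}$. The receiving layer attains this maximum, so applying (6) to each $P_j$ gives
$$\sum_{t\le T:\,J_t=*}a_t\le2mD.\tag{16}$$

### A.2 Regret

The layers above $m$ are unchanged. Let $\mathcal G_m$ be generated by all seeds and the noises of rounds with a numerical label greater than $m$. As in Lemma 3, it determines every $A_{m,t}$. It therefore determines the shared actions, their recipients and the times of joint refreshes.

Given $\mathcal G_m$, the remaining rounds are thus divided among $0,\dots,m$ deterministically, and their noises are independent with their original laws. For $j<m$, form $\mathcal G_j$ by adding the noises of all observations given to layers $j+1,\dots,m$. The proof of Lemma 3 now applies to every layer, with "label" read as "receiving layer" and with the joint refresh times already fixed.

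Lemma 4 also remains valid. The determinant condition is still enforced, and the rounds with label $j$ are among those that enter $V_j$.

It remains to replace (10) for $j\le m$. Let
$$h_t=\max_{x\in A_{m,t}}\max_{j\le m}\|x\|_{\bar P_{j,t}^{-1}},$$
which is $\mathcal F_{t-1}$-measurable. On a shared round, (15) gives $a_t\ge h_t^2/Q$. Taking expectations in (16) yields
$$\|h\|_{[T]}^2\le2mDQ/p_*=16m\sqrt q\,D .$$
For $j\le m$ we have $A_{j,t}\subseteq A_{m,t}$ and $\bar V_{j,t}\succeq\bar P_{j,t}$, so the value $u_1$ in layer $j$ is at most $h_t$. By (4),
$$\|\sigma_j\|_{[T]}\le16\big(\sqrt q\,\|w_j\|_{[T]}+k\|h\|_{[T]}\big)=\mathcal O\big(\beta_j^4\sqrt{qD}\big),$$
because $k^2m=\mathcal O(\log^5q)=\mathcal O(\sqrt q)$.

Finally, shared rounds play in $A_m$ and $p_*\le1/Q\le p_m$, so (11) holds with $8$ in place of $4$. The rest of Section 5.3 gives (1).

### A.3 Policy updates

By the argument for (13), together with (14), the determinant tests cause at most $3D(m/k+512/\log q)=\mathcal O(D/\log q)$ updates. We count joint refreshes with a trace potential, in the spirit of Batson et al. (2012).

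Let $G=I+\sum_{t:J_t=*}x_tx_t^\top$ be the running design of all shared rounds, so that $G\succeq P_j$. Write $G^{(n)}$ and $P_j^{(n)}$ for the values at the $n$th joint refresh, where $n=0$ denotes initialization. Let $N$ be the number of joint refreshes through round $T$.

By (6), at most $2D/\log Q=8D/\log q$ indices $n\in\{1,\dots,N\}$ satisfy $\det G^{(n)}\ge\sqrt Q\det G^{(n-1)}$. Call the other indices *slow*. For a slow $n$, the eigenvalues of $(G^{(n-1)})^{-1}G^{(n)}$ are at least one and have product below $\sqrt Q$. Hence
$$P_j^{(n)}\preceq G^{(n)}\preceq\sqrt Q\,G^{(n-1)}\qquad(1\le j\le m).$$
For all $j$ and $n$, define
$$\delta_{j,n}=\operatorname{tr}\Big[\big((P_j^{(n-1)})^{-1}-(P_j^{(n)})^{-1}\big)G^{(n-1)}\Big]\ge0 .$$
Suppose that $P_j$ triggers the slow refresh $n$. Then $(P_j^{(n-1)})^{-1}P_j^{(n)}$ has one eigenvalue above $Q$ and none below one, so
$$\delta_{j,n}\ge Q^{-1/2}\operatorname{tr}\big[(P_j^{(n-1)})^{-1}P_j^{(n)}-I\big]\ge\frac{Q-1}{\sqrt Q}\ge\frac{\sqrt Q}2 .\tag{17}$$

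The potential $\Psi_{j,n}=\operatorname{tr}[(P_j^{(n)})^{-1}G^{(n)}]$ satisfies $\Psi_{j,N}\ge d=\Psi_{j,0}$ and
$$\Psi_{j,n}-\Psi_{j,n-1}=\operatorname{tr}\big[(P_j^{(n)})^{-1}(G^{(n)}-G^{(n-1)})\big]-\delta_{j,n}.$$
The trace on the right is at most the sum of $a_t$ over the shared rounds between the two refreshes, since $P_j^{(n)}\succeq P_{j,t}$ in those rounds. Summing over $n$ and using (16) gives $\sum_n\delta_{j,n}\le2mD$ for each $j$.

By (17), the number of slow indices is therefore at most
$$\frac{4m^2D}{\sqrt Q}\le\frac{4D\log^2q}{q^{1/8}}=\mathcal O(D/\log q).$$
All these counts hold on every path and for every $T$, which proves Theorem 2. $\square$
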